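# The Local Model Inside Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold private sets and wish to learn something about their intersection. McGregor et al. showed that a differentially private protocol cannot estimate its size with error much below $\sqrt n$. This is also the error of counting in the local model, although each of the two parties may process its own data centrally. We ask whether the agreement is an accident of counting, and show in two ways that it is not.

First, for uniformly random sets, *every* function of the intersection keeps a constant fraction of its variance and of its entropy given a party's view. The constant depends only on the privacy parameter. Second, we prove a lifting theorem for pure differential privacy. If one set has $n$ elements and the other is polynomially larger, then the view of the party with the smaller set can be simulated from randomized response applied to its $n$ membership bits. This holds for every value of those bits, any number of rounds, and essentially the same privacy parameter. As an application, we show that low randomized communication does not imply an accurate private protocol, which settles a question left open by McGregor et al.

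## 1 Introduction

The accuracy available under differential privacy [DMNS06] depends on who may see the data. A trusted server can release a count with constant error. In the *local model* [KLN+08], each of $n$ individuals keeps his or her own bit, and counting requires error $\Omega(\sqrt n)$ [BNO08, CSS12].

The two-party model lies between these extremes. Alice holds $x$, Bob holds $y$, and each party's view must be differentially private with respect to the other's input. McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan [MMP+11] proved that estimating the inner product of $x,y\in\{0,1\}^n$, which is the size of the intersection $x\wedge y$, requires error $\tilde\Omega(\sqrt n)$.

**Two square roots.** Both lower bounds are matched by randomized response [War65], yet they have unrelated proofs, and the models look quite different. Each of the two parties can release any low-sensitivity statistic of its whole input with constant error, and may choose the statistic in light of what the other has said. Nevertheless, we ask:

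> Question 1. *Do the limits of the local model apply to every function of the intersection, or only to its size?*

Earlier two-party bounds do not address this. Haitner, Mazor, Silbak and Tsfadia [HMST22] removed a logarithmic factor for the inner product. Linear and nearly linear bounds are known for specially constructed functions [MMP+11, CGKM21]. Goyal, Mironov, Pandey and Sahai [GMPS13] treat all nontrivial Boolean functions, but only on worst-case inputs, by restricting each party to one bit.

**Functions of the intersection.** Randomized response leaves a constant fraction of the variance of every function of independent bits unexplained, because maximal correlation tensorizes [Wit75]. We show that the same is true of all two-party protocols. Let $X,Y$ be independent and uniform in $\{0,1\}^n$, and let $Z=X\wedge Y$.

**Theorem 3.2** (Section 3.2). *Let $F\colon\{0,1\}^n\to\mathbb R$. Let $\hat F$ be a function of Alice's view plus a function of Bob's view.*

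*(a) If the protocol is $\epsilon$-differentially private, then*
$$\mathrm E\big[(\hat F-F(Z))^2\big]\ge\frac{4\,\mathrm{Var}[F(Z)]}{3(1+e^\epsilon)^2}.$$

*(b) If the protocol is $(\epsilon,\delta)$-differentially private and $F$ has sensitivity at most 1, then*
$$\mathrm E\big[(\hat F-F(Z))^2\big]^{1/2}\ge\frac{\mathrm{Var}[F(Z)]^{1/2}-3\delta\sqrt n}{1+2e^\epsilon}.$$

Thus, for constant $\epsilon$, no $\epsilon$-differentially private protocol improves by more than a constant factor on announcing the mean of $F$. The function may be a threshold, a subgraph count in the intersection of two graphs, or anything else. In particular, every balanced predicate is guessed wrongly with constant probability, whereas a trusted server can evaluate a threshold with error probability $o(1)$.

For the inner product, part (b) gives root mean squared error $\Omega(\sqrt n/e^\epsilon)$ even for $\delta=0.1$. The bounds of [MMP+11, HMST22] assume $\delta=o(1/n)$, though they hold with probability close to one, which ours does not. There is also a counterpart for entropy.

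**Theorem 3.3** (Section 3.3). *Let $V$ be Bob's view in an $\epsilon$-differentially private protocol, and let $U$ be any randomized function of $Z$ with finite range. Then*
$$\mathsf I(U;Z\mid V)\ge 2(1+e^\epsilon)^{-4}\,\mathsf I(U;Z).$$
*In particular, $H(F(Z)\mid V)\ge 2(1+e^\epsilon)^{-4}H(F(Z))$ for every function $F$.*

**A lifting theorem.** Uniform inputs cannot give lower bounds beyond $O(\sqrt n)$ for sensitivity-1 functions [MMP+11, Section 3.3]. To transfer arbitrary local lower bounds we need something stronger.

> Question 2. *Can a two-party protocol be simulated from randomized response on the intersection, whatever the intersection is?*

The answer is yes when one set is polynomially larger than the other. Let Alice hold a subset of $[n]\times[M]$, and let Bob hold one element in each of the $n$ rows. Let $z\in\{\pm1\}^n$ record which of Bob's elements belong to Alice's set, and let $\mathcal D_z$ be the uniform distribution on input pairs with this $z$.

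**Theorem 4.5** (Section 4.3). *There is an absolute constant $C$ for which the following holds. Let a protocol be $\epsilon$-private for Alice and $\epsilon_B$-private for Bob, and let $0<\gamma\le1$. There is a randomized map $\mathsf{Sim}$ such that, for every $z\in\{\pm1\}^n$, Bob's view under $\mathcal D_z$ is within statistical distance*
$$\eta=C\,e^{2\epsilon+2\epsilon_B}\,\frac{n^2}{\gamma^{5/2}\sqrt M}$$
*of $\mathsf{Sim}(\mathsf{RR}_{\epsilon+\gamma}(z))$.*

Here $\mathsf{RR}$ denotes randomized response. Bob obtains $\mathsf{RR}_\epsilon(z)$ if Alice simply applies randomized response to her entire input. Up to $\gamma$ and $\eta$, this one message therefore has optimal worst-case accuracy for all tasks concerning $z$ simultaneously.

The closest earlier result is that of Kairouz, Oh and Viswanath [KOV14], who proved that randomized response is optimal for every task when each party holds a *single bit*. There the probability of a transcript factors over the bits. Here it does not, and the main work is to recover an approximate factorization. The form of our statement, and the use of the index gadget, follow the lifting theorems of communication complexity [RM99, GPW17]. Those theorems charge for communication, which is unrestricted here.

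**Communication and privacy.** McGregor et al. showed that a deterministic protocol approximating a sensitivity-1 function with $c$ bits, $r$ rounds and error $\Delta$ can be made $\epsilon$-differentially private with error $\Delta+O(cr/\epsilon)$ [MMP+11, Theorem 4.14]. They asked for an extension to randomized protocols. The lifting theorem shows that there is none.

**Theorem 4.8** (Section 4.5). *For every $k\ge2$ there is a sensitivity-1 function $f\colon\{0,1\}^N\times\{0,1\}^N\to\{0,\dots,k\}$, with $N=\mathrm{poly}(k)$, such that:*

*(a) for every $T\ge1$, a two-round randomized protocol with $O(T\log^3k)$ bits approximates $f$ to within $k\sqrt{(\ln k)/T}$, except with probability $2/k^2$;*

*(b) for every fixed $\epsilon$, in every $\epsilon$-differentially private protocol Bob's expected error on some input is at least $(1/2-o(1))k$.*

For $T=\lceil k^{2/3}\rceil$, the proposed extension would give error $\tilde O(k^{2/3})$, contradicting (b).

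## 2 Definitions

Two strings are *adjacent* if they differ in one position. The *sensitivity* of a real function is its largest change between adjacent strings. A positive function is *$\epsilon$-smooth* if its natural logarithm has sensitivity at most $\epsilon$.

Protocols use private coins and have finitely many transcripts. We write $\Pi$ for the transcript. There are nonnegative functions $a_\pi,b_\pi$ such that
$$\Pr[\Pi=\pi\mid x,y]=a_\pi(x)\,b_\pi(y).\tag{1}$$
In particular, independent inputs remain independent given $\Pi$. Bob's coins are independent of $x$ given $(y,\Pi)$, so we identify his *view* with $V=(y,\Pi)$ and let his output be a randomized function of $V$. The same convention applies to Alice.

**Definition 2.1** (Two-party privacy). *A protocol is $(\epsilon,\delta)$-private for Alice if, for all adjacent $x,x'$, all $y$ and all sets $S$ of transcripts,*
$$\Pr[\Pi\in S\mid x,y]\le e^\epsilon\Pr[\Pi\in S\mid x',y]+\delta.$$
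*Privacy for Bob is defined symmetrically. The protocol is $(\epsilon,\delta)$-differentially private if it is $(\epsilon,\delta)$-private for both. We omit $\delta$ when it is zero.*

Suppose a protocol is $\epsilon$-private for Alice and $\epsilon_B$-private for Bob, and discard transcripts that never occur. By (1), every $a_\pi$ is then $\epsilon$-smooth and every $b_\pi$ is $\epsilon_B$-smooth.

**Definition 2.2** (Randomized response). *For $z\in\{\pm1\}^n$, the string $w=\mathsf{RR}_\epsilon(z)$ is obtained by negating each coordinate independently with probability $1/(1+e^\epsilon)$. Thus $\mathrm E[w_i]=\tanh(\epsilon/2)\,z_i$.*

Statistical distance is half the $\ell_1$ distance. We write $x_{<i}$ for the first $i-1$ coordinates of $x$, and $x_{-i}$ for all coordinates but the $i$th.

## 3 Differential Privacy and Functions of the Intersection

As in [MMP+11, Lemma 3.3], we start from the fact that the inputs are independent and unpredictable given the transcript. We then construct a test function that is uncorrelated with each party's view but correlated with $F(Z)$. This is the pattern of the Bayesian Cramér–Rao bound [GL95]. The new point is a normalization under which the correlation with $F(Z)$ does not depend on the protocol.

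### 3.1 A Test Function from Unpredictable Sources

For $F\colon\{0,1\}^n\to\mathbb R$, let $D_iF(z)$ be the value of $F$ with $z_i$ set to 1 minus its value with $z_i$ set to 0. Put $G_i=\mathrm E[D_iF(Z)\mid Z_{<i}]$. The bits $Z_i$ are independent with mean $1/4$, so
$$\mathrm E[F(Z)\mid Z_{\le i}]-\mathrm E[F(Z)\mid Z_{<i}]=(Z_i-\tfrac14)G_i,\qquad \mathrm{Var}[F(Z)]=\tfrac3{16}\sum_i\mathrm E[G_i^2].\tag{2}$$

Given a protocol, define
$$\alpha_i=\Pr[X_i=1\mid X_{<i},\Pi],\qquad \beta_i=\Pr[Y_i=1\mid Y_{-i},\Pi],$$
$$A_i=\frac{X_i-\alpha_i}{1-\alpha_i},\qquad B_i=\frac{Y_i-\beta_i}{\beta_i(1-\beta_i)}.$$
Note that $\alpha_i$ conditions on Alice's *earlier* bits and $\beta_i$ on *all* of Bob's other bits.

Fix $\lambda\ge1$. Let $J_i$ indicate that the odds $\alpha_i/(1-\alpha_i)$ and $\beta_i/(1-\beta_i)$ both lie in $[1/\lambda,\lambda]$. For an $\epsilon$-differentially private protocol and $\lambda=e^\epsilon$, Bayes' rule gives $J_i=1$ always. A product containing $J_i$ is understood to be zero when $J_i=0$.

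**Lemma 3.1.** *Let $g_i$ be a function of $Z_{<i}$. Put $W_i=J_iA_iB_ig_i$ and $W=\sum_iW_i$. Then:*

1. *Given $(Y,\Pi,X_{<i})$, the variables $W_1,\dots,W_{i-1}$ are fixed, while $W_i$ has mean zero and lies in an interval of length $(1+\lambda)^2|g_i|$.*
2. *$\mathrm E[W\mid Y,\Pi]=\mathrm E[W\mid X,\Pi]=0$.*
3. *$\mathrm E[W^2]\le(1+\lambda)^2\sum_i\mathrm E[g_i^2]$.*
4. *$\mathrm E[F(Z)W]=\frac12\sum_i\mathrm E[g_iG_i]-\sum_i\mathrm E[(1-J_i)X_i\,g_i\,D_iF(Z)]$.*

*Proof.* We condition in two ways, each time using the independence of $X$ and $Y$ given $\Pi$.

First condition on $(Y,\Pi,X_{<i})$. This fixes $J_i,B_i,g_i$ and the earlier terms, and $X_i$ has mean $\alpha_i$. Suppose $J_i=1$. Then $A_i$ has mean zero and variance $\alpha_i/(1-\alpha_i)\le\lambda$. Its two values differ by $1/(1-\alpha_i)\le1+\lambda$, and $|B_i|\le1+\lambda$. This proves item 1 and the first half of item 2. It also shows that the $W_i$ are orthogonal, and hence
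$$\mathrm E[W^2]\le\lambda\sum_i\mathrm E[J_iB_i^2g_i^2].$$

Next condition on $(X,\Pi,Y_{-i})$. This fixes $J_i,A_i,g_i$, and $Y_i$ has mean $\beta_i$. Again suppose $J_i=1$. The second moment of $B_i$ is $1/(\beta_i(1-\beta_i))\le(1+\lambda)^2/\lambda$, which gives item 3.

Under the same conditioning, $B_ih(Y_i)$ has mean $h(1)-h(0)$ for any function $h$. Taking $h$ constant completes item 2. Taking $h(Y_i)=F(Z)$ gives $h(1)-h(0)=X_iD_iF(Z)$. Since $A_iX_i=X_i$, we obtain
$$\mathrm E[F(Z)W_i]=\mathrm E[J_iX_i\,g_i\,D_iF(Z)].$$
Finally, $g_iD_iF(Z)$ depends only on $Z_{-i}$, which is independent of $X_i$. So $\mathrm E[X_ig_iD_iF(Z)]=\frac12\mathrm E[g_iG_i]$, and item 4 follows. □

### 3.2 Lower Bounds on the Error

**Theorem 3.2.** *Let $\hat F$ be a function of Alice's view plus a function of Bob's view, and let $\sigma^2=\mathrm E[(\hat F-F(Z))^2]$.*

*(a) Under $\epsilon$-differential privacy, $\sigma^2\ge\frac43(1+e^\epsilon)^{-2}\,\mathrm{Var}[F(Z)]$.*

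*(b) Under $(\epsilon,\delta)$-differential privacy, if $F$ has sensitivity at most 1, then $\sigma\ge(\mathrm{Var}[F(Z)]^{1/2}-3\delta\sqrt n)/(1+2e^\epsilon)$.*

*Proof.* Apply Lemma 3.1 with $g_i=G_i$. Let $\Gamma=\sum_i\mathrm E[G_i^2]=\frac{16}3\mathrm{Var}[F(Z)]$, which we may assume is positive. By items 2 and 3 and Cauchy–Schwarz,
$$\mathrm E[F(Z)W]=\mathrm E[(F(Z)-\hat F)W]\le\sigma(1+\lambda)\sqrt\Gamma.\tag{3}$$

For (a), take $\lambda=e^\epsilon$. By item 4 the left side of (3) is $\Gamma/2$, and the claim follows.

For (b), take $\lambda=2e^\epsilon$. Suppose distributions $P,Q$ satisfy the inequality of Definition 2.1 in both directions. The set $S=\{P>\lambda Q\}$ satisfies $P(S)\le P(S)/2+\delta$, so $P(S)\le2\delta$. Likewise $S'=\{Q>\lambda P\}$ has $Q(S')\le2\delta$, and so $P(S')\le\delta$. Hence the likelihood ratio leaves $[1/\lambda,\lambda]$ with probability at most $3\delta$ under either distribution.

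The odds of $\beta_i$ are such a ratio, for two adjacent inputs. So are the odds of $\alpha_i$, after averaging the transcript distributions over $X_{>i}$. Therefore $\Pr[J_i=0\mid X_{\le i},Y]\le6\delta$.

Both $X_i$ and $G_i$ are determined by $(X_{\le i},Y)$, they are independent, and $|D_iF|\le1$. Item 4 now gives
$$\mathrm E[F(Z)W]\ge\frac\Gamma2-3\delta\sum_i\mathrm E|G_i|\ge\frac\Gamma2-3\delta\sqrt{n\Gamma}.$$
Substitute this into (3) and use $\sqrt\Gamma/2\ge\mathrm{Var}[F(Z)]^{1/2}$. □

Because $\hat F$ may contain a share from each party, the theorem also covers $F(x\wedge y)+u(x)+v(y)$ for arbitrary $u,v$. The Hamming distance has this form. Complementing both inputs gives the same results for functions of the union.

### 3.3 A Lower Bound on the Entropy

We use the same test function, with $g_i$ now a discrete version of Föllmer's drift (see [Leh13]).

**Theorem 3.3.** *Under $\epsilon$-differential privacy, every randomized function $U$ of $Z$ with finite range satisfies $\mathsf I(U;Z\mid V)\ge2(1+e^\epsilon)^{-4}\,\mathsf I(U;Z)$.*

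*Proof.* Fix a value $u$ in the support of $U$. Let $F=F(Z)=\Pr[U=u\mid Z]/\Pr[U=u]$, so that $F\ge0$ and $\mathrm E[F]=1$, and let $\bar F=\mathrm E[F\mid V]$. Averaged over $u$, the quantities $\mathrm E[F\ln F]$ and $\mathrm E[F\ln(F/\bar F)]$ are $\mathsf I(U;Z)$ and $\mathsf I(U;Z\mid V)$, in nats. So it suffices to compare these two quantities.

Let $F_i=\mathrm E[F\mid Z_{\le i}]$ and $g_i=G_i/F_{i-1}$. When $F_{i-1}=0$ we have $G_i=0$, and we set $g_i=0$. Put
$$\Gamma=\sum_i\mathrm E[Fg_i^2]=\sum_i\mathrm E[F_{i-1}g_i^2]=\sum_i\mathrm E[g_iG_i].$$
By (2), $F_i=F_{i-1}(1+(Z_i-\frac14)g_i)$. Using $\ln(1+v)\le v$,
$$\mathrm E[F\ln F]=\sum_i\mathrm E\Big[F_i\ln\frac{F_i}{F_{i-1}}\Big]\le\sum_i\mathrm E\big[F_i(Z_i-\tfrac14)g_i\big]=\tfrac3{16}\Gamma.\tag{4}$$

Let $K=(1+e^\epsilon)^4$, take $W$ from Lemma 3.1 with $\lambda=e^\epsilon$, and define
$$\Phi=\exp\Big(\frac{2W}K-\frac1{2K}\sum_ig_i^2\Big).$$
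Item 1 and Hoeffding's lemma, applied for $i=n,\dots,1$, give $\mathrm E[\Phi\mid V]\le1$. By Jensen's inequality under the density $F$,
$$\mathrm E[F\ln(\Phi\bar F/F)]\le\ln\mathrm E[\Phi\bar F]\le0.$$
Item 4 gives $\mathrm E[FW]=\Gamma/2$, so
$$\mathrm E[F\ln(F/\bar F)]\ge\mathrm E[F\ln\Phi]=\frac\Gamma K-\frac\Gamma{2K}=\frac\Gamma{2K}.$$
By (4), this is at least $\frac8{3K}\mathrm E[F\ln F]$. □

## 4 Differential Privacy and Randomized Response

In this section Alice's input is a table $x\in\{\pm1\}^{[n]\times[M]}$, Bob's input is a list of pointers $y\in[M]^n$, and $z_i=x_{i,y_i}$. Privacy protects one entry of $x$ and one pointer of $y$.

The distribution of Bob's view under $\mathcal D_z$ is a multilinear function of $z$. To undo randomized response, we evaluate this function at points *outside* the cube $[-1,1]^n$. The result has total mass one but may have negative entries, and the task is to show that they are negligible. For a trusted server's Laplace mechanism they are not, so the proof must use the fact that Alice does not know the pointers.

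### 4.1 Sub-Gaussian Sources from Differential Privacy

Given the transcript, Alice's entries may be strongly correlated. We first split their distribution into weakly correlated pieces, at a small cost in privacy.

**Definition 4.1.** *A distribution $\mu$ on $\{\pm1\}^N$ is $v$-sub-Gaussian around $m\in\mathbb R^N$ if, for all $u\in\mathbb R^N$,*
$$\mathrm E_{x\sim\mu}\big[e^{\langle u,x-m\rangle}\big]\le e^{v\|u\|_2^2/2}.$$

Differentiating at $u=0$ shows that $m$ is the mean of $\mu$.

Decompositions into concentrated or weakly correlated pieces appear in [Aus18, Eld20, EM22], with guarantees that hold on average or outside an exceptional piece. We need a guarantee for *every* piece, since extrapolation can magnify a rare piece exponentially. We obtain one from the classical optimality condition for maximum-likelihood mixtures [Lin83].

**Lemma 4.2.** *Let $a$ be an $\epsilon$-smooth function on $\{\pm1\}^N$ and let $s>0$. Then $a$ is a finite positive combination of distributions, each of which is $(\epsilon+4s)$-smooth and $(1/s)$-sub-Gaussian.*

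*Proof.* Normalize $a$ to a distribution $\mu$. For $m\in\mathbb R^N$ let $\phi_m(x)=\exp(-s\|x-m\|_2^2/2)$. The convex hull of $\{\phi_m:m\in[-1,1]^N\}$ is a compact set of positive functions on $\{\pm1\}^N$. Let $h$ maximize $\mathrm E_\mu[\ln h]$ over this set, and write $h=\sum_\ell w_\ell\phi_{m^\ell}$ as a finite convex combination with all $w_\ell>0$.

The derivative of the objective in the direction $\phi_m-h$ is nonpositive. So for $m\in[-1,1]^N$,
$$\Psi(m):=\mathrm E_\mu[\phi_m/h]\le1.\tag{5}$$
Projecting a point onto $[-1,1]^N$ does not increase its distance to any $x$, so (5) holds for all $m\in\mathbb R^N$. Since $\sum_\ell w_\ell\Psi(m^\ell)=1$, equality holds at every $m^\ell$. Thus each $\mu_\ell=\mu\phi_{m^\ell}/h$ is a distribution, and $\mu=\sum_\ell w_\ell\mu_\ell$.

Evaluating (5) at $m^\ell+u/s$ gives
$$\mathrm E_{\mu_\ell}\Big[\exp\Big(\langle u,x-m^\ell\rangle-\frac{\|u\|_2^2}{2s}\Big)\Big]\le1,$$
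which is the sub-Gaussian bound.

Finally, for $m\in[-1,1]^N$, negating one bit of $x$ changes $\|x-m\|_2^2$ by at most 4. So $\phi_{m^\ell}$ and $h$ are $2s$-smooth, and $\mu_\ell$ is $(\epsilon+4s)$-smooth. □

### 4.2 Reading a Source at Hidden Positions

Throughout this subsection, $\mu$ is a distribution on tables that is $(1/s)$-sub-Gaussian around $m$, and $r=2/\sqrt{sM}$. Expectations over $y$ are uniform on $[M]^n$. For $S\subseteq[n]$ define
$$C_S(y)=\mathrm E_{x\sim\mu}\prod_{i\in S}(x_{i,y_i}-m_{i,y_i}).$$

**Lemma 4.3.** *If $|S|=k\ge1$, then $\mathrm E_y|C_S(y)|\le2\sqrt{k!}\;r^{k/2}$.*

*Proof.* Let $x,x'$ be independent samples from $\mu$, and let
$$R_i=\frac1M\sum_{j\in[M]}(x_{i,j}-m_{i,j})(x'_{i,j}-m_{i,j}).$$
The pointers are independent, so $\mathrm E_y[C_S^2]=\mathrm E\prod_{i\in S}R_i$.

For fixed $x'$, we have $R_i=\langle u,x-m\rangle$ with $\|u\|_2^2\le4/M$. Hence $\mathrm E[e^{\pm R_i/r}]\le e^{1/2}$, and
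$$\mathrm E|R_i|^k\le k!\,r^k\,\mathrm E\big[e^{|R_i|/r}\big]\le4\,k!\,r^k.$$
Hölder's inequality gives $\mathrm E_y[C_S^2]\le4\,k!\,r^k$. Take square roots. □

The next lemma says that the entries Bob reads behave as if they were independent. This remains true after extrapolation, and after the pointers are reweighted by what Bob has revealed.

**Lemma 4.4.** *Suppose $\|m\|_\infty\le\tau<\rho$. Let $t\in[-1/\rho,1/\rho]^n$, and let $b$ be $\epsilon_B$-smooth on $[M]^n$. Define*
$$p(y)=\mathrm E_{x\sim\mu}\prod_i(1+t_ix_{i,y_i}),\qquad \bar p(y)=\prod_i(1+t_im_{i,y_i}),\qquad\theta=\frac{n\,e^{\epsilon_B}\sqrt r}{\rho-\tau}.$$
*Then $\bar p>0$. If $\theta\le1/2$, then $\mathrm E_y\big[b\,|p-\bar p|\big]\le3\theta^2\,\mathrm E_y[b\,\bar p]$.*

*Proof.* Every factor of $\bar p$ is at least $(\rho-\tau)/\rho>0$. Expand $p$ around $m$. The terms with $|S|=1$ vanish because $m$ is the mean, leaving
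$$p-\bar p=\sum_{|S|\ge2}\Big(\prod_{i\in S}t_i\Big)\,C_S\,\bar p_S,\qquad\text{where }\ \bar p_S(y)=\prod_{i\notin S}(1+t_im_{i,y_i}).$$

Fix $S$ of size $k$. Let $b_S(y)$ be the minimum of $b$ over all ways of changing the pointers in $S$, so that $b_S\le b\le e^{k\epsilon_B}b_S$. The function $C_S$ depends only on the pointers in $S$, and $b_S\bar p_S$ only on the others. Therefore
$$\rho^{-k}\,\mathrm E_y\big[b\,|C_S|\,\bar p_S\big]\le\Big(\frac{e^{\epsilon_B}}\rho\Big)^k\mathrm E_y|C_S|\cdot\mathrm E_y[b_S\bar p_S]\le\Big(\frac{e^{\epsilon_B}}{\rho-\tau}\Big)^k\mathrm E_y|C_S|\cdot\mathrm E_y[b\,\bar p].$$

There are at most $n^k/k!$ sets of size $k$. By Lemma 4.3,
$$\frac{\mathrm E_y[b\,|p-\bar p|]}{\mathrm E_y[b\,\bar p]}\le2\sum_{k\ge2}\frac{\theta^k}{\sqrt{k!}}\le\frac{\sqrt2\,\theta^2}{1-\theta}\le3\theta^2.\qquad\square$$

### 4.3 The Simulation

**Theorem 4.5.** *Let a protocol be $\epsilon$-private for Alice and $\epsilon_B$-private for Bob, and let $0<\gamma\le1$. There is a randomized map $\mathsf{Sim}$ such that, for every $z$, Bob's view under $\mathcal D_z$ is within statistical distance $\eta=Ce^{2\epsilon+2\epsilon_B}n^2\gamma^{-5/2}M^{-1/2}$ of $\mathsf{Sim}(\mathsf{RR}_{\epsilon+\gamma}(z))$. Here $C$ is an absolute constant.*

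*Proof.* Set
$$s=\gamma/5,\qquad\tau=\tanh\frac{\epsilon+4s}2,\qquad\rho=\tanh\frac{\epsilon+\gamma}2.$$
Since $\tanh'(u)\ge e^{-2u}$ for $u\ge0$, we have $\rho-\tau\ge\gamma e^{-\epsilon-1}/10$. With $\theta$ as in Lemma 4.4, it follows that $6\theta^2\le\eta$ for a suitable $C$. We will bound the distance by $6\theta^2$. We may assume $6\theta^2\le1$, and in particular $\theta\le1/2$.

For $t\in\mathbb R^n$, and with $x$ uniform, define
$$Q_t(y,\pi)=M^{-n}\,b_\pi(y)\;\mathrm E_x\Big[a_\pi(x)\prod_i(1+t_ix_{i,y_i})\Big].$$
We need three properties of these signed measures.

1. *They have total mass one.* By (1), $\sum_\pi a_\pi(x)b_\pi(y)=1$. For every $y$ and $t$, the product over $i$ has mean 1.

2. *They invert randomized response.* Under $\mathcal D_z$, the list $y$ is uniform, and given $y$ the table has density $\prod_i(1+z_ix_{i,y_i})$. So $Q_z$ is the distribution of Bob's view. If $w=\mathsf{RR}_{\epsilon+\gamma}(z)$, the coordinates of $w/\rho$ are independent with means $z_i$. Since $Q_t$ is multilinear in $t$, we get $\mathrm E_w[Q_{w/\rho}]=Q_z$.

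3. *They are nearly nonnegative.* Let $t\in\{\pm1/\rho\}^n$, and decompose each $a_\pi$ by Lemma 4.2. This expresses $Q_t(y,\pi)$ as a positive combination of functions $b_\pi(y)p(y)$, one for each piece. Each piece is $(\epsilon+4s)$-smooth, so its mean satisfies $\|m\|_\infty\le\tau$.

   Let $\bar Q_t\ge0$ be obtained by replacing each $p$ with $\bar p$. Summing Lemma 4.4 over transcripts and pieces gives
   $$\|Q_t-\bar Q_t\|_1\le3\theta^2\|\bar Q_t\|_1.$$
   By property 1 and the nonnegativity of $\bar Q_t$, this implies $\|\bar Q_t\|_1\le1+3\theta^2\|\bar Q_t\|_1$, so $\|\bar Q_t\|_1\le2$. The negative part of $Q_t$ therefore has mass
   $$\nu_t\le\|Q_t-\bar Q_t\|_1\le6\theta^2.$$

On input $w$, let $\mathsf{Sim}$ sample from the positive part of $Q_{w/\rho}$, normalized by its mass $1+\nu_{w/\rho}$. This distribution is at $\ell_1$ distance $2\nu_{w/\rho}\le12\theta^2$ from $Q_{w/\rho}$. Averaging over $w$ and using property 2 completes the proof. □

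Consider any task given by a loss $L(z,o)\in[0,1]$ for output $o$. Let $\mathsf{Two}_\epsilon(L)$ be the infimum, over $\epsilon$-differentially private protocols, of Bob's worst-case expected loss. Let $\mathsf{Loc}_\epsilon(L)$ be the same quantity for an observer of $\mathsf{RR}_\epsilon(z)$. By [KOV14, Theorem 3.1], this is also the optimum for an observer of any interactive $\epsilon$-differentially private protocol among $n$ parties who hold one bit $z_i$ each.

**Corollary 4.6.** *For every $L$, with $\eta$ as in Theorem 4.5 and $\epsilon_B=\epsilon$,*
$$\mathsf{Loc}_{\epsilon+\gamma}(L)-\eta\le\mathsf{Two}_\epsilon(L)\le\mathsf{Loc}_\epsilon(L).$$

*Proof.* For the lower bound, apply Bob's output rule to the simulated view. For the upper bound, Alice sends $\mathsf{RR}_\epsilon(x)$, and Bob reads off $\mathsf{RR}_\epsilon(z)$ without sending anything. □

The distributions $\mathsf{RR}_{\epsilon+\gamma}(z)$ and $\mathsf{RR}_\epsilon(z)$ are within distance $n\gamma$. Taking $\gamma=n^{-2}$ and $M=n^{15}$ therefore shows that the two optima differ by $o(1)$ at the *same* fixed $\epsilon$, uniformly over all tasks.

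### 4.4 Limitation of the Simulation

For fixed privacy parameters and $\gamma$, Theorem 4.5 needs $M\gg n^4$. Some polynomial dependence is unavoidable.

**Proposition 4.7.** *Let $n$ be even and $M\le n$. Let $\rho=\tanh((\epsilon+\gamma)/2)$, and suppose $d=\tanh(\epsilon/2)-\rho^2>0$, as holds for $\epsilon>0$ and small $\gamma$. There is an $\epsilon$-differentially private protocol for which every simulator from $\mathsf{RR}_{\epsilon+\gamma}(z)$ has error at least $d/6$ for some $z$.*

*Proof.* Alice applies $\mathsf{RR}_\epsilon$ to the disjoint products $x_{2i-1,j}\,x_{2i,j}$ and sends the results. With probability $1-(1-1/M)^{n/2}>1/3$, some $i$ has $y_{2i-1}=y_{2i}$. For the first such $i$, Bob sees a bit $c=\mathsf{RR}_\epsilon(z_{2i-1}z_{2i})$.

Consider the statistic that equals $c\,z_{2i-1}z_{2i}-\rho^2$ in this event and 0 otherwise. For uniform $z$, its mean on real views is at least $d/3$. On simulated views its mean is at most 0, because given $w=\mathsf{RR}_{\epsilon+\gamma}(z)$ each product $z_{2i-1}z_{2i}$ has mean $\pm\rho^2$. The statistic takes values in an interval of length 2, and the claim follows. □

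### 4.5 Low Communication without Privacy

A sampling algorithm can read a parity of polylogarithmically many bits, while randomized response erases it. Lifting turns this contrast into a separation for two-party protocols.

**Theorem 4.8.** *For every $k\ge2$ there is a sensitivity-1 function $f\colon\{0,1\}^N\times\{0,1\}^N\to\{0,\dots,k\}$, with $N=\mathrm{poly}(k)$, such that:*

*(a) for every $T\ge1$, a two-round randomized protocol with $O(T\log^3k)$ bits approximates $f$ to within $k\sqrt{(\ln k)/T}$, except with probability $2/k^2$;*

*(b) for every fixed $\epsilon$, in every $\epsilon$-differentially private protocol Bob's expected error on some input is at least $(1/2-o(1))k$.*

*Proof.* Let $q=\lceil\log^2k\rceil$, $n=kq$, $M=n^5$ and $N=nM$. Read Alice's input as a table of signs. Read Bob's input as an $n\times M$ array of bits, and let the $i$th pointer be the position of the first 1 in row $i$, or 1 if the row is zero. This defines $z\in\{\pm1\}^n$.

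Split $z$ into $k$ blocks of length $q$, and let $f$ count the blocks whose product is $+1$. Changing one input bit changes at most one coordinate of $z$, so $f$ has sensitivity 1.

For (a), Bob samples $T$ blocks independently and uniformly, and sends their names and pointers. Alice returns the $T$ products. Both output $k$ times the fraction that equal $+1$. The error bound is Hoeffding's inequality.

For (b), restrict Bob to arrays with exactly one 1 in each row. Changing a pointer changes two bits, so Theorem 4.5 applies with $\epsilon_B=2\epsilon$. With $\gamma=1$ it gives $\eta=o(1)$.

Let $z^+$ be uniform subject to all block products being $+1$, and let $z^-$ be uniform subject to all being $-1$. The corresponding values of $f$ are $k$ and 0. Put $\rho=\tanh((\epsilon+1)/2)$. In $\mathsf{RR}_{\epsilon+1}(z^\pm)$ the blocks are independent, and each has density $1\pm\rho^q\prod_jw_j$ with respect to the uniform distribution. The two strings are therefore within distance $k\rho^q=o(1)$.

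By Theorem 4.5, Bob's views in the two cases are also within distance $o(1)$. Every output has total distance at least $k$ from the two correct answers, so the two expected errors sum to at least $(1-o(1))k$. □

Taking $T=\lceil\ln^3k\rceil$ gives error $o(k)$ with polylogarithmic communication $c$. So even a bound of the form $O(\Delta)+\mathrm{poly}(c,\log N)$ fails for randomized protocols.

## 5 Conclusions and Open Problems

The $\sqrt n$ error for the inner product is one case of a broader correspondence between two-party and local privacy:

- On uniform inputs, a two-party protocol resembles randomized response in leaving a constant fraction of the variance and entropy of every function of the intersection.
- When one set is polynomially larger than the other, the two models have the same worst-case accuracy for every task, up to vanishing terms.

Our simulation is proved only for pure privacy. Extrapolation can magnify an event of probability $\delta$ exponentially in $n$, so a version for approximate privacy seems to need another idea. The shortest row length for which Theorem 4.5 holds lies between roughly $n$ and $n^4$. Rows of constant length might suffice if the local protocol is allowed a larger constant privacy parameter.

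Finally, one can replace the intersection by the symmetric difference $x\oplus y$. Simulation then fails outright. If each party sends a noisy parity of its input, the transcript has constant correlation with the parity of $x\oplus y$, which randomized response on the individual bits cannot achieve. Does Theorem 3.2 nevertheless hold, with some constant depending on $\epsilon$, for every function of $x\oplus y$?
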